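# A stability dichotomy for mean-variance equilibria with dynamic attention in a hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended HJB system of a mean-variance investor who pays a dollar fee for the precision of news about a hidden Markov chain with $m$ states. Let $\zeta\in\mathbb R^m$ list the levels of the news signal, and let $\mathcal S$ be spanned by $\mathbf 1$, $\zeta$ and the drifts of the prices from which she learns. Call an equilibrium regular if it is smooth and the bounds on attention carry no shadow price. We prove that all regular equilibria are stable under smooth changes of the fee if and only if the componentwise square $\zeta^2$ lies in $\mathcal S$. When only news is filtered, this means that the signal has at most two levels. Otherwise there are regular equilibria near which no Hölder estimate holds, with any loss of derivatives, and no consistent numerical scheme is stable. In a one-stock example with any $m\ge3$, arbitrarily small smooth changes of the fee produce, in arbitrarily short time, an equilibrium attention rule that is not Hölder continuous of any order above $1/3$. If $\mathcal S=\mathbb R^m$, a classical equilibrium exists on every horizon.

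*Key words:* Mean-variance; Dynamic attention; Extended HJB equation; Hidden Markov model; Ill-posedness.

## 1. Introduction

The dynamic mean-variance (MV) criterion violates Bellman's principle. The usual response is to seek an equilibrium among the investor's successive selves [2], described by an extended Hamilton–Jacobi–Bellman (HJB) system [3]. When expected returns follow a hidden Markov chain, the Wonham filter [17] joins the state; see [7] for two regimes and passive learning. Andrei and Hasler [1] let a utility maximizer buy the precision of her signal. Zhang, Jin, Wei and Yin [18] combined these ingredients. They formulated the extended HJB system for any number $m$ of regimes, proposed to solve it by the Markov chain method of [8], and computed an example with $m=2$.

This program presupposes that the system is well posed, and the convergence theorem of [18] does not decide whether it is. That theorem compares infima of the criterion rather than equilibrium values. It also assumes uniform ellipticity, whereas the filter has $m-1$ components and a single noise.

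Later work does not decide the question either. Under uniform ellipticity, Lei and Pun [10] proved local well-posedness with controlled diffusion, and Lü, Ma and Wang [12] proved global well-posedness for costs depending on the initial time. Desmettre [4] proved first-order convergence of discrete-time equilibria near a smooth, uniformly elliptic equilibrium. The closest work on degenerate problems is [13], which concerns non-exponential discounting. It gives examples of non-existence and non-uniqueness, and proves existence when the diffusion is elliptic outside a set on which the state is frozen. It does not treat the variance criterion or the controlled filter.

In this paper we show that stability is decided by one algebraic condition. We take dollar fees and constant volatility, and we cover both the filter of [18], which uses news only, and the exact filter, which also uses prices. In the notation of the abstract, the results are as follows.

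- If $\zeta^2\in\mathcal S$, regular equilibria are unique and stable. If $\zeta^2\notin\mathcal S$, some regular equilibrium is unstable, whatever the generator of the chain (Theorem 7).
- Instability occurs at *every* solution that has a critical point in the sense of Definition 5. A change of the fee of size $\varepsilon^N$ in $C^N$, with $N$ arbitrary, moves the value by about $\varepsilon^5$ (Theorem 6). The same holds for the wealth-proportional fee of [18] at nondegenerate critical points where attention is stationary in wealth (Theorem 10).
- Suppose that news reports on the Sharpe ratio of one stock and $m\ge3$. Under the assumptions of Section 5, every regular equilibrium of the unperturbed model has critical points at all dates close to maturity (Theorem 12).
- If $\mathcal S=\mathbb R^m$, a classical equilibrium exists for every horizon and every $m$ (Theorem 9).

The mechanism is as follows. If $\zeta^2\notin\mathcal S$, a combination of the log-posteriors carries no noise and moves at a speed set by attention. The belief thus contains a meter of past attention, through which each self influences her successors. The variance penalty closes a feedback loop between the two equations of the system. An oscillation of frequency $j$ in the meter is then amplified at a rate of order $j^{2/3}$.

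Our proof adapts Grenier's method of high-order approximate solutions [6]. The weak notion of stability that we refute is modelled on Métivier's [14]. The phenomenon resembles the ill-posedness of the Prandtl equation at critical points of a shear flow [5].

Section 2 sets up the model, and Section 3 states the main theorems. Section 4 draws a consequence for approximation schemes. Section 5 treats the example, and Section 6 concludes. The longer proofs are in Appendices A–C.

## 2. Model

The hidden chain $\alpha$ has states $1,\dots,m$ and generator $Q=(q_{ij})$. The interest rate is zero, and there are $d$ stocks with a constant invertible volatility matrix. The vector $\eta^j\in\mathbb R^m$ lists, regime by regime, the $j$th component of the market price of risk. A portfolio is described by its unconstrained exposure $u\in\mathbb R^d$ to the price noise.

The news process is $dZ=\zeta_\alpha\,dt+\pi^{-1/2}dB$. Attention $\pi\in[\pi_-,\pi_+]$, where $0<\pi_-<\pi_+$, costs
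$$K(\pi)+k_0(t,p)+k_1(t,p)\,\pi$$
dollars per unit time. Here $p$ is the posterior, $K\in C^\infty[\pi_-,\pi_+]$ and $K''>0$. The *surcharge* $k=(k_0,k_1)$ is smooth on the closed state space and may have either sign. It is the datum that we perturb.

Let $\Delta$ be the closed probability simplex and $\Delta^\circ$ its interior. For $h\in\mathbb R^m$ put
$$\bar h=h\cdot p,\qquad \Sigma_h=\big(p_i(h_i-\bar h)\big)_{i\le m},\qquad E_h=\Sigma_h\cdot\nabla,\qquad L_h=\tfrac12\textstyle\sum_{i,j}(\Sigma_h)_i(\Sigma_h)_j\partial_{ij}.$$
We write $E=E_\zeta$ and $L=L_\zeta$. Wealth and belief evolve as
$$\begin{aligned}dX&=\big(u\cdot\bar\eta-K(\pi)-k_0-k_1\pi\big)dt+u\cdot dW_1,\\ dp&=Q^\top p\,dt+\chi\textstyle\sum_j\Sigma_{\eta^j}\,dW_1^j+\sqrt\pi\,\Sigma_\zeta\,dW_2,\end{aligned}\tag{1}$$
with independent Brownian motions $W_1,W_2$. The choice $\chi=0$ is the convention of [18], and $\chi=1$ gives the exact filter of prices and news. Each $p_i$ dominates a positive stochastic exponential, so $\Delta^\circ$ is invariant. Set
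$$\mathcal S=\operatorname{span}\{\mathbf 1,\zeta,\chi\eta^1,\dots,\chi\eta^d\}.$$

In the coordinates $\ell=\log p\in\mathbb R^m/\mathbb R\mathbf 1$, the field $E_h$ is the constant field $h\cdot\nabla_\ell$. The drift $Q^\top p$ becomes $A(p)$, where $A_i=(Q^\top p)_i/p_i$. Since $E_h\Sigma_h=\Sigma_{h^2}-2\bar h\Sigma_h$, we have
$$L_h=\tfrac12E_h^2+\bar hE_h-\tfrac12E_{h^2}.\tag{2}$$

At time $t$ the investor maximizes $J=\mathsf E_t[X_T]-\frac\gamma2\mathsf{Var}_t[X_T]$, where $\gamma>0$.

**Definition 1.** A feedback $(u,\pi)$ is admissible if (1) has a weak solution, unique in law, with $\mathsf E\int|u|^2dt<\infty$. It is an *equilibrium* if, from every $(t,x,p)$ with $t<T$ and $p\in\Delta^\circ$, replacing it on $[t,t+h)$ by any given bounded control raises $J$ by at most $o(h)$.

Write the value as $V=x+v(t,p)$ and the expected terminal wealth as $g=x+w(t,p)$. Put
$$\mathcal A=(Q^\top p)\cdot\nabla+\chi\sum_jL_{\eta^j},\qquad \mathcal M=\chi\sum_j\bar\eta^jE_{\eta^j},\qquad f=\frac{|\bar\eta|^2}{\gamma},$$
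$$I=Lv-\frac\gamma2(Ew)^2,\qquad H(\iota)=\max_{\pi_-\le\pi\le\pi_+}\{\pi\iota-K(\pi)\}.$$
Thus $I$ is the marginal value of attention. Following [3], we maximize the drift of $V$ minus $\frac\gamma2\,d\langle g\rangle/dt$. This gives
$$u^j=\bar\eta^j/\gamma-\chi E_{\eta^j}w,\qquad \pi=H'(I-k_1),$$
and the extended HJB system for $U=(v,w)$:
$$\begin{aligned}v_t+\mathcal Av+H(I-k_1)-k_0+\tfrac12f-\mathcal Mw&=0,\\ w_t+\mathcal Aw+\pi(Lw-k_1)-K(\pi)-k_0+f-\mathcal Mw&=0,\\ v(T,\cdot)=w(T,\cdot)&=0.\end{aligned}\tag{3}$$
With $\mathcal P=-\partial_t-\mathcal A-\pi L$, the difference of the two equations is
$$\mathcal P(w-v)=\tfrac12f+\tfrac\gamma2\pi(Ew)^2.\tag{4}$$

**Lemma 2.** *Let $U$ solve (3), be bounded and continuous on $[t_0,T]\times\Delta^\circ$, and be $C^{1,2}$ for $t<T$. If the belief equation under $\pi$ is weakly well posed, then $(u,\pi)$ is an equilibrium with value $x+v$.*

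*Proof.* Itô's formula for the bounded function $w^2$ gives
$$\mathsf E\int\Big(\chi\sum_j(E_{\eta^j}w)^2+\pi(Ew)^2\Big)dt<\infty.$$
So $u$ is admissible. By (3), $g=X+w$ is a square-integrable martingale with $d\langle g\rangle=(f/\gamma+\pi(Ew)^2)dt$. Then (4) gives $w-v=\frac\gamma2\mathsf{Var}_tX_T$, so $J=V$.

A deviation on $[t,t+h)$ earns $\mathsf E_tV_{t+h}-\frac\gamma2\mathsf{Var}_t\,g_{t+h}$. The belief leaves a small ball before $t+h$ with probability $O(h^n)$ for every $n$, so stopping there changes this payoff by $o(h)$. By Itô's formula, the gain is $o(h)$ plus the expected integral of the expression maximized above. That expression is nonpositive by (3). ∎

Fix an initial date $t_0<T$ and let $\mathcal D=[t_0,T]\times\Delta$. Norms are taken on $\mathcal D$ unless stated otherwise.

**Definition 3.** A solution of (3) is *regular* if $U\in C^\infty(\mathcal D)$ and $K'(\pi)=I-k_1$ on $\mathcal D$. It is *stable* if there are $N,C,\delta>0$ with the following property. Whenever $\tilde U$ is a regular solution for a surcharge $\tilde k$ and $\|\tilde U-U\|_{C^N}+\|\tilde k-k\|_{C^N}\le\delta$, we have
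$$\|\tilde v-v\|_\infty\le C\|\tilde k-k\|_{C^N}^{1/N}.$$

This requirement is weak. It allows any loss of derivatives, any Hölder exponent, and an a priori bound on $\tilde U$. For a Bellman equation, the comparison principle gives a Lipschitz bound in the supremum norm with no such allowance.

**Lemma 4.** *Let $\pi:\mathcal D\to[\pi_-,\pi_+]$ and $w$ be smooth, with $w(T,\cdot)=0$. Let $v$ solve (4) with $v(T,\cdot)=0$. Then $(v,w)$ is a regular solution with attention $\pi$ for some surcharge.*

*Proof.* The belief equation has smooth coefficients and leaves $\Delta$ invariant, so the Feynman–Kac solution of (4) is smooth. Put $k_1=I-K'(\pi)$, and define $k_0$ by the second equation of (3). The first equation then follows from (4). ∎

## 3. Stability and existence of equilibrium controls

### 3.1 Critical points

If $\xi\perp\mathcal S$, then (1) and (2) give
$$d(\xi\cdot\log p)=\xi\cdot\Big(A(p)-\tfrac12\pi\zeta^2-\tfrac\chi2\sum_j(\eta^j)^2\Big)dt.$$
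When $\xi\cdot\zeta^2\neq0$, this is the meter described in the introduction. Such a $\xi$ exists exactly when $\zeta^2\notin\mathcal S$.

**Definition 5.** A point $(t_0,p_*)$ with $p_*\in\Delta^\circ$ is *critical* for a solution $U$ if $U$ is smooth near it in $\mathcal D$ and the following conditions hold there.

- **(A1)** $\pi_-<\pi<\pi_+$.
- **(A2)** $Lw\neq I$, and $\gamma\pi(Ew)\zeta+\chi\sum_j\bar\eta^j\eta^j\notin\mathbb R\mathbf 1$.
- **(A3)** For some $\xi\perp\mathcal S$ with $\xi\cdot\zeta^2\ne0$, we have $E_h\big[\xi\cdot(A-\frac12\pi\zeta^2)\big]=0$ for all $h\in\mathcal S$.

Condition (A2) says that attention affects the variance at the margin, and that $g$ is correlated with the belief. Condition (A3) says that noise does not change the speed of the meter to first order.

**Theorem 6.** *Let $(t_0,p_*)$ be critical for a solution $U$ of (3). Fix $\kappa>0$ and $N\in\mathbb N$. For all small $\varepsilon>0$ there are a surcharge $k^\varepsilon$ and a corresponding solution $U^\varepsilon$ of (3), with attention $\pi^\varepsilon$, such that:*

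*(i) $k^\varepsilon-k$ and $U^\varepsilon-U$ are smooth and supported in $\{t\le t_0+\varepsilon,\ |p-p_*|\le C\varepsilon^{1/2}\}$, and $U^\varepsilon$ is regular if $U$ is;*

*(ii) $\|k^\varepsilon-k\|_{C^N}\le\varepsilon^N$, and $\|U^\varepsilon-U\|_{C^n}\le\varepsilon^{3+\kappa-3n+o(1)}$ for each $n$;*

*(iii) $|v^\varepsilon-v|(t_0,p_*)=\varepsilon^{4+\kappa+o(1)}$;*

*(iv) $\|\pi^\varepsilon-\pi\|_\infty\to0$, and the values of $(\pi^\varepsilon-\pi)(t_0,\cdot)$ at two beliefs within $C\varepsilon^3$ of $p_*$ differ by $\varepsilon^{1+\kappa+o(1)}$.*

*In particular, a regular solution with a critical point at date $t_0$ is not stable.*

The proof of (i)–(iv) is in Appendix A. For the last assertion, suppose that Definition 3 holds with $N_0$. Take $\kappa=3N_0$ and $N>N_0(4+\kappa)$. Then (ii) and (iii) contradict the stability estimate.

### 3.2 The dichotomy

**Theorem 7.** *Fix $Q,\zeta,\eta,\chi,\gamma,K$ and $t_0<T$.*

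*(i) Suppose $\zeta^2\in\mathcal S$. Regular solutions $U,\tilde U$ for surcharges $k,\tilde k$ satisfy*
$$\sup_t\|(\tilde U-U)(t,\cdot)\|_{L^2(\Delta)}\le C\|\tilde k-k\|_{L^2(\mathcal D)},\tag{5}$$
*where $C$ depends only on the fixed data and the $C^3$ norms of $U,\tilde U,k,\tilde k$. Each surcharge has at most one regular solution, and that solution is stable.*

*(ii) Suppose $\zeta^2\notin\mathcal S$. Then some surcharge has a regular solution that is not stable.*

The proof is in Appendix B. If $\chi=0$, the condition $\zeta^2\in\mathcal S$ says that all the $\zeta_i$ are roots of one quadratic. Stability of all regular solutions therefore holds exactly for news with at most two levels.

Instabilities at different points can be superposed to form a singularity.

**Corollary 8.** *Let a regular solution have infinitely many critical points at date $t_0$. For all $N$ and $\delta>0$ there is $\tilde k\in C^\infty(\mathcal D)$ with $\|\tilde k-k\|_{C^N}<\delta$ and a corresponding solution that is regular on $[t,T]$ for every $t>t_0$. Its attention $\tilde\pi$ is continuous on $\mathcal D$, but $\tilde\pi(t_0,\cdot)$ is not Hölder continuous of any order $r>1/3$.*

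*Proof.* Choose critical beliefs $p_n$, $n\ge2$, at the centers of disjoint balls. Apply Theorem 6 at $p_n$ with $\kappa=1/n$ and with $N+n$ in place of $N$. For $\varepsilon_n$ small, the perturbation is supported in the $n$th ball and in $t\le t_0+1/n$. It changes $k$ by less than $\delta2^{-n}$ in $C^{N+n}$, and it changes $U$ and $\pi$ by less than $2^{-n}$ uniformly.

By (iv), the change in $\pi$ has a Hölder quotient of order $\frac13+\frac1n$ that is at least $\varepsilon_n^{-2/n+o(1)}$. We make this quotient exceed $n$. The supports are disjoint and (3) is local, so adding all the perturbations gives a solution with the stated properties. ∎

At the other end, a sufficiently informative market gives existence with no restriction on the horizon. The bounds on attention may bind here.

**Theorem 9.** *Suppose $\mathcal S=\mathbb R^m$. For every $Q$, $T$ and surcharge, (3) has a solution in $C^{1,2}([0,T)\times\Delta^\circ)$ with $|v|+|w|\le C(T-t)$ and locally Hölder continuous attention. It defines an equilibrium.*

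The proof is in Appendix C.

### 3.3 Fees proportional to wealth

In [18] one has $\chi=0$, the fee is $xK(\pi)$, and the dollar positions satisfy $u\ge0$. The interest rate, excess returns and volatility are replaced by their posterior means $\bar r,\bar\theta,\bar\sigma$, which we take smooth in time. Allow a surcharge $k(t,x,p)$, and put
$$b^{u,\pi}=\bar rx+\bar\theta\cdot u-xK(\pi)-k_0-k_1\pi,\qquad I=LV-\tfrac\gamma2(Eg)^2.$$
In the standard form of [3], the system for that model is
$$\begin{aligned}V_t+\mathcal AV+\sup_{u,\pi}\big\{b^{u,\pi}V_x+\tfrac12|\bar\sigma^\top u|^2(V_{xx}-\gamma g_x^2)+\pi I\big\}&=0,\\ g_t+\mathcal Ag+b^{u,\pi}g_x+\tfrac12|\bar\sigma^\top u|^2g_{xx}+\pi Lg&=0,\end{aligned}\tag{6}$$
with the maximizers inserted in the second line and $V=g=x$ at $T$.

**Theorem 10.** *Let a solution of (6) be smooth near $(t_0,x_*,p_*)$, where $x_*>0$ and $p_*\in\Delta^\circ$. Suppose that at this point $\bar\sigma$ is invertible, the maximizers are interior, (A3) holds, and*
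$$V_x>0,\qquad g_x\ne0,\qquad V_{xx}<\gamma g_x^2,\qquad V_x\,Lg\neq g_xI,\qquad \partial_x\pi=0.$$
*Then the support and size statements (i)–(iv) of Theorem 6 hold for (6), with $(V,g)$ in place of $U$ and $(x,p)$ in place of $p$.*

This is also proved in Appendix A.

## 4. Discrete-time approximation schemes

Let $\mathcal N(U)$ denote the left sides of the two equations in (3), for a fixed surcharge. A *scheme* consists of grids $G_h\subset\mathcal D$ that come within distance $h$ of every point, together with residual maps $\mathcal N_h$ acting on grid functions. For a backward recursion such as that of [18], $\mathcal N_h$ is the one-step defect divided by the time step.

The scheme is *consistent of order* $r>0$ if there are $C,R$ such that, for all smooth $\tilde U$,
$$|\mathcal N_h(\tilde U)-\mathcal N(\tilde U)|\le Ch^r(1+\|\tilde U\|_{C^R})^R$$
at the nonterminal grid points.

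**Corollary 11.** *Suppose that (3) has a regular solution with a critical point at date $t_0$. Take any scheme that is consistent of order $r$, and any $\vartheta\in(0,1)$. For all small $h$ there are two grid functions, vanishing at $T$ and with residuals at most $h^{r/2}$, whose value components differ somewhere by at least $h^\vartheta$.*

*Proof.* Choose $c>0$ with $6c<\vartheta$ and $6R^2c<r$. Apply Theorem 6 with $\kappa=1$, $N>r/c$ and $\varepsilon=h^c$, and restrict $U$ and $U^\varepsilon$ to the grid. Since $\mathcal N(U^\varepsilon)=O(\varepsilon^N)$, both residuals are $O(h^{r-3R^2c})$.

By (ii), $U^\varepsilon-U$ is bounded in $C^1$. At the grid point nearest to $(t_0,p_*)$, the values therefore differ by at least $h^{5c+o(1)}-Ch\ge h^\vartheta$. ∎

For a Markov chain approximation of a Bellman equation, the same difference is at most $2Th^{r/2}$. Corollary 11 shows that no estimate of this kind, with any exponent, is available here. It does not assert that a particular scheme diverges in exact arithmetic.

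## 5. An example

We now show that critical points occur without any design of the fee. Take one stock, and let the news report on its Sharpe ratio. Either value of $\chi$ is allowed.

- **(A4)** $m\ge3$, $d=1$, $\eta^1=\zeta$ and $0<\zeta_1<\dots<\zeta_m$. The generator $Q$ is irreducible or zero, and $K'(\pi_-)=0$.

An admissible cost is $K(\pi)=(\pi-\pi_-)^2$. Here $\mathcal S=\operatorname{span}\{\mathbf 1,\zeta\}$.

**Theorem 12.** *Assume (A4).*

*(i) Let $k=0$, or more generally let $k$ vanish to infinite order at $T$. Any regular solution on an interval $[t_1,T]$ has infinitely many critical points at every date $t_0<T$ close enough to $T$. It is therefore not stable on $[t_0,T]$.*

*(ii) For all $N$ and $\delta>0$ there are $t_0\in(T-\delta,T)$ and a smooth surcharge with $\|k\|_{C^N}<\delta$ that has a solution with the singularity described in Corollary 8.*

*Proof.* (i) Put $s=T-t$ and $\nu=E\bar\zeta$, the posterior variance of $\zeta$. From (3),
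$$v=s\Big(\frac{\bar\zeta^2}{2\gamma}-K(\pi_-)\Big)+O(s^2),\qquad w=s\Big(\frac{\bar\zeta^2}{\gamma}-K(\pi_-)\Big)+O(s^2),$$
together with all derivatives in $p$. Since $L(\bar\zeta^2)=\nu^2$, we have, up to $O(s^2)$,
$$I=\frac{s\nu^2}{2\gamma},\qquad Lw-I=\frac{s\nu^2}{2\gamma},\qquad Ew=\frac{2s\bar\zeta\nu}{\gamma},\qquad \pi=\pi_-+\frac{s\nu^2}{2\gamma K''(\pi_-)}.\tag{7}$$
Hence (A1) and (A2) hold on any compact subset of $\Delta^\circ$ once $s>0$ is small.

Let $\xi_1=\zeta_m-\zeta_2$, $\xi_2=\zeta_1-\zeta_m$ and $\xi_m=\zeta_2-\zeta_1$, with all other entries zero. Then $\xi\perp\mathcal S$ and $\xi\cdot\zeta^2>0$. Condition (A3) holds at every zero of
$$\Phi=\xi\cdot EA-\tfrac12(\xi\cdot\zeta^2)E\pi,\qquad EA_i=\sum_jq_{ji}(\zeta_j-\zeta_i)\frac{p_j}{p_i}.$$

Suppose first that $Q$ is irreducible. Then $\xi\cdot EA\to+\infty$ when $p_1$ alone tends to zero, and $\xi\cdot EA\to-\infty$ when $p_m$ alone does. Meanwhile $E\pi=O(s)$.

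Suppose next that $Q=0$. By (7), $\Phi/s$ converges to a nonzero multiple of $E(\nu^2)$. This function takes both signs, because $\nu$ is positive along an integral curve of $E$ in $\Delta^\circ$ and tends to zero at both ends.

In either case there are two closed balls in $\Delta^\circ$ on which $\Phi$ has opposite signs for all small $s>0$. Since $\dim\Delta\ge2$, infinitely many disjoint segments join these balls. Each segment contains a critical point.

(ii) Extend the restriction of $H$ to $[0,K'(\pi_+)]$ smoothly past $0$. System (3) then determines recursively a formal power series in $s$ with coefficients in $C^\infty(\Delta)$. By Borel's lemma, this is the Taylor series of a smooth pair $(v^B,w^B)$.

The $\zeta_i$ are distinct, so $|\Sigma_\zeta|\le C\sum_{i\ne j}p_ip_j\le C\nu$. Therefore
$$I^B=\nu^2\Big(\frac{s}{2\gamma}+O(s^2)\Big)\in[0,K'(\pi_+)]$$
on all of $\Delta$ for small $s$. In particular, $\pi=H'(I^B)$ is smooth.

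Apply Lemma 4 to $\pi$ and $w^B$. Equation (4) shows that $v$ has the same Taylor series as $v^B$, so the resulting surcharge vanishes to infinite order at $T$. Its $C^N$ norm on $[t_0,T]\times\Delta$ is below $\delta/2$ when $t_0$ is close to $T$. Part (i) and Corollary 8 finish the proof. ∎

Thus the unperturbed example either has no regular equilibrium near maturity or has only unstable ones. Part (ii) needs no existence assumption.

**Remark 1.** Suppose that $\mathcal S=\operatorname{span}\{\mathbf 1,\zeta\}$ and that $\mathbf 1,\zeta,\zeta^2,EA(p)$ are linearly independent, which requires $m\ge4$. Then (A3) holds at $p$ for every attention rule: choose $\xi\perp\mathcal S$ with $\xi\cdot\zeta^2=2$ and $\xi\cdot EA=E\pi$.

## 6. Concluding remarks

For dollar fees, stability of all regular equilibria is equivalent to $\zeta^2\in\mathcal S$. The two-regime case computed in [18] is therefore not representative, since a third signal level already changes the nature of the system. Learning from enough prices restores stability, and it gives global existence once $\mathcal S=\mathbb R^m$.

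Several questions remain open. We have not proved existence when $\zeta^2\in\mathcal S\neq\mathbb R^m$, nor uniqueness in the class of Theorem 9. When $\zeta^2\notin\mathcal S$, we do not know whether regular solutions are unique; our results show that uniqueness and Hölder dependence on the fee cannot both hold. For wealth-proportional fees, the result is conditional on a point as in Theorem 10.

## Appendix A. Proof of Theorems 6 and 10

**Step 1: normal form.** Use affine coordinates $(y,z)$ on $\mathbb R^m/\mathbb R\mathbf 1$, centered at $\log p_*$, with $y$ running along $\mathcal S/\mathbb R\mathbf 1$. Put $s=t_0-t\le0$ and $q=(s,y,z)$. Let $e$ be the $z$-component of $-\zeta^2/2$, and set
$$D=e\cdot\nabla_z,\qquad \mathsf JU=(Dv,\nabla_yv,\nabla_y^2v,\nabla_yw).$$
By (2), $L-D$ contains only $y$-derivatives. So (3) reads $\mathcal N_1=\mathcal N_2=0$, where
$$\begin{aligned}\mathcal N_1(U)&=v_s-b(q)\cdot\nabla_zv-\mathsf H(q,\mathsf JU),\\ \mathcal N_2(U)&=w_s-b(q)\cdot\nabla_zw-\Pi(q,\mathsf JU)\,Dw-\mathsf G(q,\mathsf JU,\nabla_y^2w).\end{aligned}\tag{A.1}$$
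Here $b\cdot\nabla_z$ is the $z$-part of $\mathcal A$, and $\Pi=\partial\mathsf H/\partial(Dv)$ is the attention.

By (A1), $\mathsf H$ and $\mathsf G$ are smooth near their arguments at $q=0$. At that point
$$a:=\frac{\partial\mathsf H}{\partial(\nabla_y^2v)}=\frac{\partial\mathsf G}{\partial(\nabla_y^2w)}=\tfrac12\Big(\pi\,\zeta\otimes\zeta+\chi\sum_j\eta^j\otimes\eta^j\Big)$$
is positive definite on the $y$-space. Also
$$c:=\frac{\partial\mathsf H}{\partial(\nabla_yw)}\ne0,\qquad \varpi:=\frac{\partial\Pi}{\partial(Dv)}\neq0,\qquad \beta:=\frac{\partial(\Pi\,Dw+\mathsf G)}{\partial(Dv)}\ne0.\tag{A.2}$$
Indeed, $-c$ is the vector in (A2), $\varpi=1/K''(\pi)$ and $\beta=\varpi(Lw-I)$.

Let $\pi(q)$ be the attention of $U$. After normalization, (A3) gives a covector $\xi$ on the $z$-space with
$$\xi\cdot e=1,\qquad\nabla_y\big[\xi\cdot(b+\pi e)\big](0)=0.\tag{A.3}$$
Steps 2–5 use only (A.1)–(A.3) and the common positive definite matrix $a$.

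**Step 2: phase and rescaling.** Put
$$\mathcal Y=\partial_s-(b+\pi e)\cdot\nabla_z,\qquad \Theta(s,z)=\xi\cdot z+s\,\xi\cdot(b+\pi e)(0,0,z).$$
Then $D\Theta(0)=1$, and $\mathcal Y\Theta$ vanishes on $\{s=0,\ y=0\}$. By (A.3), its $y$-gradient also vanishes at $0$. Hence $\mathcal Y\Theta$ is a combination, with smooth coefficients, of $s$ and quadratic monomials in $(y,z)$.

For a function $F(\tau,Y,Z,\theta)$ periodic in $\theta$, write
$$F^\varepsilon(q)=F(s/\varepsilon^2,\ y/\varepsilon,\ z/\varepsilon,\ \Theta/\varepsilon^3).$$
Given a profile $W=(\phi,\psi)$, let $U^W=U+(\varepsilon^4\phi^\varepsilon,\varepsilon^3\psi^\varepsilon)$. Denoting differences from $U$ by $\delta$, we have
$$\begin{aligned}\delta(\mathsf JU)&=\big(\varepsilon(D\Theta)\phi_\theta+\varepsilon^3e\cdot\nabla_Z\phi,\ \ \varepsilon^3\nabla_Y\phi,\ \ \varepsilon^2\nabla_Y^2\phi,\ \ \varepsilon^2\nabla_Y\psi\big),\\ \delta(Dw)&=(D\Theta)\psi_\theta+\varepsilon^2e\cdot\nabla_Z\psi,\qquad\delta(\nabla_y^2w)=\varepsilon\nabla_Y^2\psi.\end{aligned}\tag{A.4}$$
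Subtracting the equations for $U$ gives
$$\begin{aligned}\varepsilon^{-2}\mathcal N_1(U^W)&=\varepsilon^2\mathcal Y\phi^\varepsilon-\varepsilon^{-2}\big[\delta\mathsf H-\pi\,\delta(Dv)\big],\\ \varepsilon^{-1}\mathcal N_2(U^W)&=\varepsilon^2\mathcal Y\psi^\varepsilon-\varepsilon^{-1}\big[\delta\Pi\,(Dw+\delta(Dw))+\delta\mathsf G\big].\end{aligned}\tag{A.5}$$

Let $\partial W$ list the first and second derivatives of $W$ in $(Y,Z,\theta)$, and regard $\varepsilon,q,\partial W$ as independent variables. By (A.4), the first bracket in (A.5) vanishes to second order at $\varepsilon=0$, and the second vanishes to first order. The two quotients are therefore smooth. At $\varepsilon=0$ and $q=0$ they equal
$$a:\nabla_Y^2\phi+c\cdot\nabla_Y\psi+\tfrac12\varpi\phi_\theta^2\qquad\text{and}\qquad a:\nabla_Y^2\psi+\beta\phi_\theta+\varpi\phi_\theta\psi_\theta.$$

On profiles, $\varepsilon^2\mathcal Y$ acts as
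$$\partial_\tau+\varepsilon^{-1}(\mathcal Y\Theta)\partial_\theta-\varepsilon(b+\pi e)\cdot\nabla_Z.$$
By the choice of $\Theta$, the coefficient $\varepsilon^{-1}\mathcal Y\Theta$ is $\varepsilon$ times a polynomial in $(\tau,Y,Z)$ whose coefficients are smooth in $q$.

Consequently the right side of (A.5) is $\mathcal LW-\mathcal R$, where
$$\mathcal LW=\big(\phi_\tau-a:\nabla_Y^2\phi-c\cdot\nabla_Y\psi,\ \ \psi_\tau-a:\nabla_Y^2\psi-\beta\phi_\theta\big).$$
Apply Taylor's formula in $(\varepsilon,q,\partial W)$ and substitute $q=(\varepsilon^2\tau,\varepsilon Y,\varepsilon Z)$. For any $M$ this gives
$$\mathcal R=\sum_{\substack{n\ge1,\ l\ge0\\2\le n+l\le M}}\varepsilon^lP_{n,l}(\tau,Y,Z;\partial W)+\mathcal R_M.\tag{A.6}$$
Each $P_{n,l}$ is a polynomial, homogeneous of degree $n$ in $\partial W$. The remainder $\mathcal R_M$ is a finite sum of terms of the same form with $n\ge1$ and $n+l>M$, multiplied by smooth functions of $(\varepsilon,q,\partial W)$.

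**Step 3: the linear operator.** On the mode $e^{i(\omega\cdot Y+j\theta)}$, the equation $\mathcal LW=0$ becomes
$$W_\tau=(-\omega\cdot a\omega+\mathsf N)W,\qquad \mathsf N=\begin{pmatrix}0&ic\cdot\omega\\ i\beta j&0\end{pmatrix}.$$
We have $\mathsf N^2=\mu_j\,\mathrm{Id}$, where $\mu_j=-j\beta\,c\cdot\omega$. Define
$$\lambda_j(\omega)=\sqrt{(\mu_j)_+}-\omega\cdot a\omega,\qquad\Gamma=\max_\omega\lambda_1(\omega).$$
By (A.2) and $a>0$, we have $0<\Gamma<\infty$. Rescaling $\omega$ shows that $\max_\omega\lambda_j=|j|^{2/3}\Gamma$.

The propagator is
$$e^{-\tau\omega\cdot a\omega}\big[C_0(\tau^2\mu_j)\,\mathrm{Id}+\tau C_1(\tau^2\mu_j)\,\mathsf N\big],$$
where $C_0(x)=\cosh\sqrt x$ and $C_1(x)=\sinh\sqrt x/\sqrt x$. Each derivative of these entire functions is $O(e^{\sqrt{x_+}})$ on $\mathbb R$. So, for fixed $j$ and $\tau\ge0$, each $\omega$-derivative of the propagator is bounded by
$$C(1+\tau)^C(1+|\omega|)^Ce^{|j|^{2/3}\Gamma\tau}.\tag{A.7}$$

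Let $S=(M/\Gamma)\log(1/\varepsilon)$ and work on $-S\le\tau\le0$. Let $\mathcal C_{n,l}$ consist of the families $F$, indexed by $\varepsilon$, that are real trigonometric polynomials in $\theta$ of degree at most $n$ and satisfy
$$(1+|Y|+|Z|)^R\,|\partial^\iota F|\le CS^C\varepsilon^l\big(\varepsilon^\kappa e^{\Gamma\tau}\big)^n$$
for every $R$ and every multi-index $\iota$ in all variables. The constant $C$ may depend on $R$ and $\iota$, but not on $\varepsilon$.

These classes are preserved by differentiation and by multiplication by polynomials in $(\tau,Y,Z)$. Moreover, $\mathcal C_{n,l}\,\mathcal C_{n',l'}\subset\mathcal C_{n+n',l+l'}$.

If $F\in\mathcal C_{n,l}$, then the solution of $\mathcal LW=F$ with $W|_{\tau=-S}=0$ also lies in $\mathcal C_{n,l}$. This follows from Duhamel's formula and (A.7), because $|j|^{2/3}\le n$ for every harmonic present. Derivatives in $\tau$ are estimated from the equation.

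**Step 4: the approximate solution.** Let $\omega_*$ maximize $\lambda_1$. Take $\rho\in C_c^\infty(\{\mu_1>0\})$, nonnegative and equal to $1$ near $\omega_*$. Set
$$W_{1,0}=\varepsilon^{\kappa+M}e^{-|Z|^2}\operatorname{Re}\int\rho(\omega)\,e^{\lambda_1(\omega)(\tau+S)}e^{i(\omega\cdot Y+\theta)}\Big(1,\frac{i\beta}{\sqrt{\mu_1}}\Big)d\omega.$$
Then $\mathcal LW_{1,0}=0$. Since $\varepsilon^Me^{\Gamma S}=1$, we have $W_{1,0}\in\mathcal C_{1,0}$. Its first component satisfies
$$\phi_{1,0}(0,0,0,\theta)=m_\varepsilon\cos\theta,\qquad m_\varepsilon=\varepsilon^\kappa\int\rho\,e^{(\lambda_1-\Gamma)S}d\omega=\varepsilon^{\kappa+o(1)}.\tag{A.8}$$
The lower bound on $m_\varepsilon$ comes from the ball $|\omega-\omega_*|\le1/S$.

Insert $W=\sum W_{n,l}$, summed over $n\ge1$, $l\ge0$ and $n+l\le M$, into the sum in (A.6). Give $W_{n,l}$ the bidegree $(n,l)$ and $\varepsilon$ the bidegree $(0,1)$. The terms $F_{n,l}$ of bidegree $(n,l)$ involve only profiles of total degree less than $n+l$. By Step 3 we may therefore define $W_{n,l}\in\mathcal C_{n,l}$ recursively through
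$$\mathcal LW_{n,l}=F_{n,l},\qquad W_{n,l}|_{\tau=-S}=0\qquad(2\le n+l\le M).$$

Put $\kappa'=\min(\kappa,1)$. Together with all derivatives,
$$W=O(\varepsilon^\kappa S^C),\qquad W-W_{1,0}=O(\varepsilon^{\kappa+\kappa'}S^C).\tag{A.9}$$
On $|Y|+|Z|\le2\varepsilon^{-1/2}$, both $q$ and $\partial W$ tend to zero, so (A.6) applies. Only terms of total degree greater than $M$ remain. Hence $\mathcal LW-\mathcal R=O(\varepsilon^{\kappa'M}S^C)$ there, with all derivatives.

Multiply $W$ by a cutoff that vanishes near $\tau=-S$ and for $|Y|+|Z|\ge2\varepsilon^{-1/2}$. Take it equal to $1$ where $\tau\ge1-S$ and $|Y|+|Z|\le\varepsilon^{-1/2}$. Wherever the cutoff differs from $1$, all polynomially weighted derivatives of $W$ are $O(\varepsilon^MS^C)$. The residual bound therefore persists.

Let $U^\varepsilon=U^W$ for the truncated profile. Each derivative in $q$ costs at most $C\varepsilon^{-3}$, so
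$$\|\mathcal N_1(U^\varepsilon)\|_{C^N}+\|\mathcal N_2(U^\varepsilon)\|_{C^N}\le\varepsilon^{\kappa'M-3N+o(1)}.\tag{A.10}$$

**Step 5: the size of the perturbation.** The statement on the support of $U^\varepsilon-U$, the second bound in (ii), and (iii) follow from the construction, (A.8) and (A.9).

At the points $q_\pm=(0,0,\pm\varepsilon^3e)$ we have $\theta=\pm1$ and $Z=O(\varepsilon^2)$. Thus (A.4) gives
$$\delta\Pi(q_\pm)=\mp\varepsilon\varpi\,m_\varepsilon\sin1+O(\varepsilon^{1+\kappa+\kappa'}S^C).$$
It also gives $\|\delta\Pi\|_\infty=O(\varepsilon^{1+\kappa}S^C)$.

**Step 6: absorbing the residual in the fee.** Keep $U^\varepsilon$ fixed and change the surcharge by $(\delta k_0,\delta k_1)$. The resulting change in the left sides of (3) is a smooth pointwise function of $\delta k$, $I-k_1$ and $Lw-k_1$.

By (A.4) and (A.9), on the support of the perturbation the last two quantities converge uniformly to their values for $U$ at the critical point. At those values, the Jacobian with respect to $\delta k$ is
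$$-\begin{pmatrix}1&\pi\\1&\pi+\beta\end{pmatrix},$$
which is invertible.

The implicit function theorem gives a $\delta k$ that cancels the residual exactly. It is a smooth function of these two quantities and of the residual, and it vanishes wherever the residual does. The chain rule and (A.10) give $\|\delta k\|_{C^N}\le\varepsilon^{\kappa'M-6N+o(1)}$.

Choose $M$ with $\kappa'M>7N+2+\kappa$. Then (ii) holds, and $\delta k_1$ changes the attention by only $O(\varepsilon^{2+\kappa})$. So (iv) follows from Step 5. Attention remains interior on the support, so $U^\varepsilon$ is regular if $U$ is. This proves Theorem 6.

**Step 7: proof of Theorem 10.** Include $x-x_*$ among the $y$-coordinates. The expression maximized in (6) is a sum of a function of $u$ and a function of $\pi$, both strongly concave under the hypotheses. Its interior maximizers depend smoothly on $q$ and $\mathsf J(V,g)$. So (6) has the form (A.1).

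In the directions $(\partial_x,E)$ we find
$$a=\tfrac12\operatorname{diag}(|\bar\sigma^\top u|^2,\pi),\qquad c=-\gamma\big(|\bar\sigma^\top u|^2g_x,\ \pi Eg\big),$$
$$\varpi=\frac1{xV_xK''(\pi)},\qquad\beta=\varpi\Big(Lg-\frac{g_x}{V_x}I\Big).$$
Since $u$ is interior, it is nonzero. Hence $a>0$ and (A.2) holds. Condition (A.3) follows from (A3) and $\partial_x\pi=0$.

Steps 2–5 now apply unchanged. In Step 6 the pointwise function also depends on $x,V_x,g_x$, which converge uniformly on the support. Its Jacobian has determinant $\beta V_x^2\ne0$, so that step applies as well. ∎

## Appendix B. Proof of Theorem 7

**Part (i).** Let $s=T-t$, $(\phi,\psi)=\tilde U-U$ and $\delta k=\tilde k-k$. The difference of the arguments of $H$ is
$$\jmath=L\phi-\tfrac\gamma2E(w+\tilde w)\,E\psi-\delta k_1.$$
Both arguments lie in $[K'(\pi_-),K'(\pi_+)]$, where $H$ is smooth. The mean value formula gives
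$$\begin{aligned}\phi_s&=\mathcal A\phi+\hat\pi\jmath-\mathcal M\psi-\delta k_0,\\ \psi_s&=\mathcal A\psi+\tilde\pi(L\psi-\delta k_1)+\hat\beta\jmath-\mathcal M\psi-\delta k_0.\end{aligned}$$
Here $\hat\pi\ge\pi_-$ is an average of $H'$. The coefficient $\hat\beta$ is an average of $H''$ multiplied by $Lw-k_1-\hat K'$, where $\hat K'$ is an average of $K'$. The functions $\hat\pi,\tilde\pi,\hat\beta$ are bounded in $C^1$ by the stated norms.

Let $\|\cdot\|$ denote the $L^2(\Delta)$ norm, and put
$$\mathcal E(\phi)=\|E\phi\|^2+\chi\sum_j\|E_{\eta^j}\phi\|^2.$$
Every $E_h$ is tangent to the faces of $\Delta$, so integrating it by parts produces no boundary term. The field $Q^\top p$ does not point outward, so $\int\phi\,(Q^\top p)\cdot\nabla\phi\le C\|\phi\|^2$. Together with (2), this yields $c_0>0$ such that
$$\int\phi\,(\mathcal A+\hat\pi L)\phi\le-c_0\mathcal E(\phi)+C\|\phi\|^2.$$
The same bound holds with $\tilde\pi$ and $\psi$.

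The hypothesis $\zeta^2\in\mathcal S$ is used only in the cross term. It gives $\|E_{\zeta^2}\phi\|^2\le C\mathcal E(\phi)$. By (2) and one integration by parts,
$$\Big|\int\hat\beta\,\psi\,L\phi\Big|\le C\big(\|\psi\|+\mathcal E(\psi)^{1/2}\big)\mathcal E(\phi)^{1/2}.$$
Therefore
$$\begin{aligned}\tfrac d{ds}\|\phi\|^2+c_0\mathcal E(\phi)&\le C\big(\|\phi\|^2+\|\phi\|\,\mathcal E(\psi)^{1/2}+\|\delta k\|^2\big),\\ \tfrac d{ds}\|\psi\|^2+c_0\mathcal E(\psi)&\le C\big(\|\psi\|^2+\mathcal E(\phi)+\|\delta k\|^2\big).\end{aligned}$$
Add $C/c_0$ times the first inequality to the second, and absorb $\|\phi\|\,\mathcal E(\psi)^{1/2}$ by Young's inequality. Gronwall's lemma gives (5), and hence uniqueness.

If $\|\phi\|_{C^1}\le1$, then $\|\phi(t,\cdot)\|_\infty\le C\|\phi(t,\cdot)\|^{2/(m+1)}$. So Definition 3 holds with $N=m+3$.

**Part (ii).** Choose $\xi\perp\mathcal S$ with $\xi\cdot\zeta^2\ne0$, and any $p_*\in\Delta^\circ$. Condition (A3) prescribes the first derivatives of $\pi$ along $\mathcal S$ at $(t_0,p_*)$. Take a smooth $\pi$ with these derivatives and with values in $(\pi_-,\pi_+)$.

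Apply Lemma 4 with $w=\lambda\rho(t)\bar\zeta$, where $\rho$ is smooth, $\rho(t_0)=1$ and $\rho(T)=0$. By (4) and the Feynman–Kac formula, at $(t_0,p_*)$ we have
$$Lw-I=L(w-v)+\tfrac\gamma2(Ew)^2=c_1+\lambda^2\Big(\tfrac\gamma2(E\bar\zeta)^2+O\big(\textstyle\int\rho^2dt\big)\Big),$$
where $c_1$ does not depend on $\lambda$ or $\rho$.

Since $\zeta$ is not constant, $E\bar\zeta>0$ at $p_*$. Take first $\int\rho^2dt$ small and then $\lambda$ large. Both parts of (A2) then hold, so $(t_0,p_*)$ is critical and Theorem 6 applies. ∎

## Appendix C. Proof of Theorem 9

Work in log-coordinates on $\mathbb R^n$, $n=m-1$, with $s=T-t$. Since $\mathcal S=\mathbb R^m$, the principal part of $\mathcal A+\pi_-L$ is constant and elliptic. After a linear change of variables it is the Laplacian, and $E$ is a multiple of $\partial_1$. Hölder spaces below are parabolic, and $Q_r$ denotes a parabolic cylinder of radius $r$.

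Besides linear Schauder theory, we use two classical results.

- **De Giorgi–Nash** [9, Ch. III]. Let $h$ be a bounded weak solution of $h_s=\operatorname{div}(\mathbb A\nabla h+\mathbf F)$, with $\mathbb A$ bounded, measurable and uniformly elliptic. For some $\delta>0$, the interior $C^\delta$ norm of $h$ is at most $C(\|h\|_\infty+\|\mathbf F\|_\infty)$.
- **Evans–Krylov–Safonov** [11, Ch. XIV], [16]. Consider a uniformly parabolic Bellman equation whose coefficients and sources are bounded in $C^\delta$ uniformly in the control, with $\delta$ small enough. It has a unique periodic $C^{2+\delta}$ solution with zero initial value. This solution satisfies global and interior $C^{2+\delta}$ estimates in terms of those bounds and its supremum norm.

**Step 1: a gradient bound independent of the regularity of $\pi$.** The second equation of (3) has the form
$$w_s=\sum_iw_{ii}+a\,w_{11}+F,\qquad 0\le a\le C,$$
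with $|F|\le C(1+|\nabla w|)$ locally. Suppose that $w_s$ and $\nabla^2w$ are locally bounded. We claim that $\nabla w$ has an interior $C^\delta$ bound depending only on these constants and on $\|w\|_\infty$.

The control enters through a single second derivative. Hence, as in Kruzhkov's classical treatment of one space dimension, $h=w_1$ solves an equation in divergence form:
$$h_s=\sum_ih_{ii}+\partial_1(a\,\partial_1h+F).$$
Let $B=\sup_{Q_1}(|\nabla w|+|F|)$. De Giorgi–Nash gives $[h]_{\delta;Q_{3/4}}\le CB$, and we may take $\delta$ small. Apply Caccioppoli's inequality to $h$ minus its value at the center of a small cylinder $Q_r$ centered in $Q_{1/2}$. This yields
$$\int_{Q_r}|\nabla h|^2\le CB^2r^{n+2\delta}.$$
Thus $G=(aw_{11}+F)\mathbf 1_{Q_{1/2}}$ satisfies $\int_{Q_r}|G|\le CBr^{n+1+\delta}$ on every cylinder.

Let $w^\flat$ be the heat potential of $G$. At parabolic distance $r$ from its pole, the gradient of the heat kernel is $O(r^{-n-1})$. Its increment over a distance $\varrho\le r/2$ is $O(\varrho r^{-n-2})$. Summing over dyadic $r$ bounds $|\nabla w^\flat|$ by $CB$. It also bounds the increment of $\nabla w^\flat$ over a distance $\varrho$ by
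$$CB\Big(\sum_{r\le2\varrho}r^\delta+\varrho\sum_{r>2\varrho}r^{\delta-1}\Big)\le CB\varrho^\delta.$$
The function $w-w^\flat$ is caloric in $Q_{1/2}$, with gradient at most $CB$. Hence $[\nabla w]_{\delta;Q_{1/4}}\le CB$.

Apply this estimate at all scales. The term $\sup|\nabla w|$ is then absorbed by the usual interpolation between $\|w\|_\infty$ and the weighted interior seminorm $[\nabla w]_\delta$. This proves the claim.

**Step 2: a periodic problem.** Multiply $f$, $k$ and the first-order coefficients of $\mathcal A,L,\mathcal M$ by a cutoff with values in $[0,1]$ that equals $1$ on the ball of radius $R$. Extend them periodically.

Given $\pi\in C^{\delta/2}$ with values in $[\pi_-,\pi_+]$, solve the second equation of (3), which is now linear in $w$. Extend $w$ by zero to $s<0$. The maximum principle and Step 1 bound $\|\nabla w\|_{C^\delta}$ independently of $\pi$.

Given $w$, the first equation of (3) is a Bellman equation with $C^\delta$ data. Its solution $v$ is bounded in $C^{2+\delta}$, again independently of $\pi$. Since $H'$ is Lipschitz, $H'(I-k_1)$ is bounded in $C^\delta$.

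The map $\pi\mapsto H'(I-k_1)$ therefore has relatively compact range in $C^{\delta/2}$. It is continuous by the Schauder estimate for $w$, the comparison principle for $v$, and interpolation. Schauder's fixed point theorem gives a solution $(v^R,w^R)$ of the periodic system.

**Step 3: removing the cutoff.** We drop the superscript $R$. The maximum principle gives $|w|\le Cs$, with $C$ independent of $R$. By (4), $v\le w$. Moreover,
$$\mathcal P\Big(w-v+\frac\gamma2w^2\Big)=\frac f2+\gamma w\big(f-K(\pi)-k_0-k_1\pi-\mathcal Mw\big)-\frac{\gamma\chi}2\sum_j(E_{\eta^j}w)^2\le C,$$
because $w$ and $\bar\eta$ are bounded. So $0\le w-v\le Cs$, uniformly in $R$.

Fix a compact subset of $(0,T]\times\mathbb R^n$. On it, Step 1 bounds $\nabla w$ in $C^\delta$. The interior Bellman estimate then bounds $v$ in $C^{2+\delta}$, and hence $\pi$ in $C^\delta$. Finally, the Schauder estimate bounds $w$ in $C^{2+\delta}$. All these bounds are uniform for large $R$, so a subsequence converges to a solution of (3) with the stated properties.

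In log-coordinates, the closed-loop belief equation has a continuous nondegenerate covariance and a locally bounded drift. It does not explode, because $\Delta^\circ$ is invariant. It is therefore weakly well posed [15], and Lemma 2 shows that the solution defines an equilibrium. ∎
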